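# The Cost of QoS Resolution in Distributed Channel Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed channel allocation, $N$ links must agree on the assignment of $K$ channels that maximizes their total quality of service (QoS), although each link measures only its own values. Exact protocols typically assume that the values are multiples of a known resolution, and their signaling grows with the number $L$ of bits per value. We ask how much of this growth is necessary. Suppose that the links are operated by $M$ controllers that can interact only through carrier sensing. For $K=O(N)$, we prove that the signaling needed to find an optimal allocation is $N\min\{M,L\}$, up to factors polylogarithmic in $NL$. Hence a fully distributed network pays about $N$ channel-slots for every bit of resolution until $L$ reaches $N$, whereas resolution is almost free for a few coexisting networks. In particular, two parties can find an exact maximum-weight bipartite matching with $n$ vertices and weights up to $W$ by exchanging $n(\log n+\log\log W)^{O(1)}$ bits. The best published bound is $O(n\log^2(nW))$.

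## I. Introduction

Assigning channels to links is a basic task in a shared spectrum. Without a base station, the links must solve an assignment problem whose rows are held by different devices. Every channel that they use for this purpose is temporarily unavailable for data.

Zafaruddin, Bistritz, Leshem and Niyato [1] combine online learning with an auction implemented by carrier sensing. They assume that the expected QoS values are integer multiples of a resolution $\Delta_{\min}$. If the largest value is $W\Delta_{\min}$, their auction phase occupies all the channels for more than $K^2NW$ slots. The designer therefore faces a tradeoff: a finer resolution describes the channels better, but makes agreement more expensive.

In this paper we determine the inherent price of resolution. Write $L\approx\log_2W$. Two devices can compare two $L$-bit numbers using only $O(\log L)$ bits, so one might hope that resolution hardly matters. On the other hand, an optimal allocation is certified by channel prices, and these have about $KL$ bits.

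The answer depends on the number $M$ of parties that hold the data. The cost grows linearly with $L$ until $L$ reaches $M$, and then essentially stops growing. Our protocol for large $L$ never transmits a QoS value or a price in full. It moves from the most significant digits to the least significant ones, and pays only for the few digits at which an entry stops being competitive. Our lower bound shows that $M$ parties can force this work to be repeated at $M$ different digits.

### A. Related Works

The auction in [1] builds on that of Naparstek and Leshem [2], which removes the auctioneer from the algorithm of Bertsekas [3].

The closest result is by Blikstad et al. [4]. Their deterministic cutting-plane protocol solves two-party weighted bipartite matching with $O(n\log^2(nW))$ bits. Cheng et al. [5] recently simplified this approach, with the same dependence on $W$. Huang et al. [6] prove lower bounds for unweighted matching with point-to-point messages, and Vempala et al. [7] study the communication needed for general linear programs. Numerical data can be removed from the *iteration count* of flow algorithms [8] and of oracle methods [9], but these methods still handle full-precision numbers. We know of no earlier matching protocol whose communication is near-linear in $n$ and sublinear in $L$, or of an earlier lower bound of order $N\min\{M,L\}$ for this problem.

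Several of our tools are borrowed. The center that we follow is a randomized, penalized version of the inscribed ellipsoid of [10], in the spirit of weighted central paths [11]. Its analysis uses Rademacher–Menshov chaining. Discarding constraints scale by scale goes back to Tardos [8]. We also use random spanning forests [12], [13], a sparsification tree [14], the fingerprinting of sums in [15], and standard sparse recovery by random tests. The lower bound combines the information argument of [16] with shared prefixes, as in [17].

### B. Outline

Section II defines the model. Section III presents the protocol and the main theorem. Sections IV and V analyze the phases of the protocol, Section VI gives the lower bound, and Section VII concludes.

## II. System Model

There are $N$ links and $K\ge N$ channels. In units of $\Delta_{\min}$, the QoS of link $n$ on channel $i$ is $Q_{n,i}\in\{0,\dots,2^L-1\}$. An allocation gives the links distinct channels, and it is optimal if it maximizes the sum of their QoS. Ties are allowed. We study the agreement step only, so each link has already learned its own values.

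The links are divided arbitrarily among $M$ controllers, each with at least one link. A controller knows the values and observations of its links and chooses their actions. The case $M=N$ is the fully distributed network of [1]. Indices, parameters and the division are known to all, and the controllers share random bits.

Time is slotted. In each slot a link may transmit or listen on one channel, and it detects whether another link transmits there. A *channel-slot* is one channel during one slot.

**Definition 1.** A protocol reserves a fixed set of channel-slots for signaling, after which each controller outputs the channels of its links. The *signaling cost* $\mathsf{S}$ is the smallest number of reserved channel-slots with which, for every $Q$, the output is optimal with probability at least $9/10$.

Local computation is not counted. On a single channel, a controller can broadcast one bit per slot. The minimum of $\ell$-bit numbers held by any subset of the controllers can be found in $\ell+1$ slots by binary countdown.

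The notation $\tilde O$ hides powers of $\log(KL)$. The letters $\kappa$ and $C$ denote small and large positive absolute constants that may change between occurrences.

## III. Protocol Description

Let $\mathcal V$ be the set of the $d=N+K$ links and channels. The set $\mathcal E$ of *constraints*, of size $m=NK+d$, contains:

- every pair $e=(n,i)$, with $a_e=\mathbf 1_n+\mathbf 1_i\in\mathbb R^d$ and $q_e=Q_{n,i}$, owned by the controller of link $n$;
- every $v\in\mathcal V$, with $a_v=\mathbf 1_v$ and $q_v=0$, owned by controller 1.

We regard a pair as an edge between its link and its channel, and $v$ as an edge from $v$ to an extra root. Negating the channel coordinates turns the $a_e$ into oriented incidence vectors. Thus the bases are the spanning trees, and $a_e$ is a signed sum along any path joining the ends of $e$. A vector $w$ with $\sum_ew_ea_e=0$ is a *circulation*. Every cycle gives a circulation with entries in $\{0,\pm1\}$.

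Following the classical perturbation of transportation problems, set $b_n=1+\frac1{2N}$ for links and $b_i=1$ for channels. Consider the dual pair of programs

$$\max\Big\{q\cdot x:\sum_ex_ea_e=b,\ x\ge0\Big\}=\min\{b\cdot y:\ a_e\cdot y\ge q_e\ \ \forall e\}.\tag{1}$$

**Lemma 2.** *Every basic feasible $x$ is at least $\frac1{2N}$ on all the edges of its spanning tree. The dual optimum $y^*$ is unique and integral. The tree of an optimal basic $x$ determines an optimal allocation.*

*Proof.* For a tree edge $e$, the value $\pm x_e$ is the total $b$ of the links below $e$ minus that of the channels below $e$. Let $x^\circ$ be the integer solution on the same tree for $b=\mathbf 1$. If no link is below $e$, then $x_e=x_e^\circ=1$. Otherwise $\frac1{2N}\le|x_e-x_e^\circ|\le\frac12$. Hence $x_e\ge\frac1{2N}$ and $x^\circ\ge0$.

If $x$ is optimal, every dual optimum is tight on its tree, so it is unique and integral. The pairs used by $x^\circ$ form a matching, which has maximum weight by complementary slackness. The unmatched links take the free channels in index order. ∎

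The *reduced costs* $r_e=a_e\cdot y^*-q_e$ are nonnegative integers. They are unknown to the controllers and are used only in the analysis.

Let $\eta=1/\lceil\log_2K\rceil$. Each pair receives an independent *dither*

$$\xi_e=-3+\min\{\eta Y_e,1\},\qquad \Pr(Y_e\ge j)=2^{-j}\quad(j=0,1,\dots),$$

where $Y_e$ is an integer. We set $\xi_v=0$ for $v\in\mathcal V$.

**Definition 3.** Fix offsets $h_e$. At a point $P=(y,X)$ with $y\in\mathbb R^d$ and $X\succ0$, the *slack* and the *load* of $e$ are

$$s_e=a_e\cdot y-h_e,\qquad g_e=\ln\frac{\|a_e\|_X}{s_e}+\xi_e .$$

Here $\|a\|_X^2=a^TXa$, and $g_e=+\infty$ if $s_e\le0$. For $\mathcal S\subseteq\mathcal E$, a *center* of $(\mathcal S,h)$ is a minimizer of

$$F(P)=b\cdot y-\tfrac12\ln\det X+\tfrac12\sum_{e\in\mathcal S}(g_e)_+^2 .\tag{2}$$

One may think of $y$ as a price vector, of $X$ as an ellipsoid around it, and of the load as a measure of how close a constraint comes to that ellipsoid. Replacing every $h_e$ by $h_e-a_e\cdot y_0$ translates the center and changes no slack or load.

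The protocol follows the center $P(\beta)$ of $(\mathcal E,\beta q)$ as $\beta$ grows. Stage $k$ covers $2^k\le\beta\le2^{k+1}$. A constraint is *live* until its owner discards it, and a public set $\mathcal S$ holds the live constraints that have been *announced*.

The controllers are the leaves of a balanced binary tree, and we identify each node $G$ with the controllers below it. Fix a uniformly random priority order on $\mathcal E$. Let $\mathcal F_G$ be the minimum spanning forest, in this order, of the live constraints owned by $G$. An internal node with children $G',G''$ *tracks* the set $\mathcal T_G=\mathcal F_{G'}\cup\mathcal F_{G''}$, whose minimum spanning forest is $\mathcal F_G$. One additional node, *top*, consists of all the controllers and tracks $\mathcal F_{\rm root}\cup\mathcal S$.

In Algorithm 1, $\Lambda=K^{O(1)}$ is given by Lemma 6. The parameters $D$ and $1/\varepsilon$ are sufficiently large powers of $K$, chosen after $\Lambda$.

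---

**Algorithm 1: Allocation without transmitting values**

**Initialization.** Draw the dithers and the priorities. All constraints are live, and $\mathcal S=\mathcal V$.

**For** $k=-L-\lceil\log_2D\rceil,\dots,\lceil\log_2(7\Lambda)\rceil$:

**A. Forest Phase.** Each controller reports the changes in its own forest. This makes all forests and tracked sets public.

**B. Tracking Phase.**
1. A node whose tracked set is new or has changed, or whose alarm equals $k$, runs the procedure of Lemma 10. It obtains a vector $c^G$ and a new alarm. Every other node uses $c^G=0$.
2. For $e\in\mathcal S$, set $c_e=c_e^{\rm top}$. For every other live $e$, its owner computes $c_e$ by (5).

**C. Announcement Phase.**
1. For $\theta=1,2^{1/D},2^{2/D},\dots,2$, compute the center of $(\mathcal S,-\theta c)$. Every live $e\notin\mathcal S$ whose load there is at least $-\eta/2$ is announced, together with $c_e$, and joins $\mathcal S$.
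2. Discard every live constraint whose slack at the last center exceeds $5\Lambda$. Report those that belong to $\mathcal S$, and remove them from it.

**End.** Take the lexicographically first basic feasible solution of (1) supported on $\mathcal S$, and apply Lemma 2.

---

**Theorem 4 (Main Theorem).** *Let $2\le M\le N\le K$ and $L\ge2$. For every division of the links among the controllers,*

$$\kappa\,\frac{N\min\{M,L\}}{\log N}\ \le\ \mathsf S\ \le\ K\min\{M,L\}\,\log^{O(1)}(KL).$$

*The upper bound is achieved on a single channel.*

*Proof.* Lemmas 7 and 8 show that Algorithm 1 is correct and announces $\tilde O(K)$ constraints in expectation. By Lemmas 9 and 10, node $G$ spends $\tilde O(|G|K)$ slots, which sums to $\tilde O(MK)$. Announcing the values in full instead costs $\tilde O(LK)$. The lower bound is Lemma 11. The details are in Appendix A. ∎

The upper bound does not require that controllers own whole rows, or that every pair is present. With $M=2$, it gives the two-party matching bound in the abstract for any partition of the edges.

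### A. Implementation Issues

There are about $L$ stages, so silent stages must be skipped. After each executed stage, every controller simulates the following stages as if all the others were silent. It stops at the first stage in which it would transmit, a node would run Lemma 10, or a center would fail to exist. A countdown finds the earliest such stage, and the network jumps to it. This is valid because all the simulations agree with the true run until its first transmission. Within a stage, countdowns also put the reports in order, at $O(\log K)$ slots per report.

By Newman's argument [18], the shared randomness can be replaced by a broadcast of $O(\log(KL))$ bits. The theorem concerns communication only. In particular, the decoder in Lemma 10 uses exhaustive search.

## IV. Announcement Phase - Following the Center

This section shows that only $\tilde O(K)$ of the $NK$ pairs ever come close to influencing the center, however large $L$ is. We write $\sigma_e=(g_e)_+$, and we write $s_e(\beta),g_e(\beta),\sigma_e(\beta)$ for the values at $P(\beta)$.

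**Lemma 5.** *A center exists whenever $\mathcal S\supseteq\mathcal V$ and $h=\beta q$. For any $(\mathcal S,h)$, a stationary point $P$ of $F$ is the unique center. In particular, adding or removing constraints of nonpositive load does not move it. Moreover:*

*(a) $\sum_{e\in\mathcal S}(\sigma_e/s_e)a_e=b$, $\ \sum_{e\in\mathcal S}\sigma_e=d$, and $\sigma_e\le1$ on $\mathcal S$. Every $P'$ satisfies $F(P')\ge F(P)+\frac12\|\sigma(P')-\sigma(P)\|^2$.*

*(b) Let $\mathcal S'\supseteq\mathcal S$ consist of constraints with load at most 1 at $P$. Change each of their offsets by at most $\zeta s_e$, where $\zeta m\le\kappa$. Then $\mathcal S$ still has a center, and $g_e$ and $\ln s_e$ at the center change by at most $C\sqrt{\zeta m}$ for all $e\in\mathcal S'$.*

*(c) If $e\in\mathcal S$ has load at least $\eta$ at the center of $\mathcal S\setminus\{e\}$, then $\sigma_e(P)\ge\kappa\eta$.*

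*Proof.* The difference $F(P')-F(P)$ is a sum of nonnegative terms that grows quadratically near $P$. See Appendix B. ∎

At $\beta=0$ the center is explicit. Take $y_v=1/b_v$ and a diagonal $X$ with $X_{vv}=\exp(2)y_v^2$. Every $v\in\mathcal V$ then has load 1, every pair has load at most $1+\xi_e\le-1$, and the point is stationary. Its objective is $\sum_v(\frac12+\ln b_v)\le d$.

**Lemma 6.** *There is $\Lambda=K^{O(1)}$, independent of $Q$ and of the dithers, such that at every $P(\beta)$ and for every $e$,*

$$s_e\ge1/\Lambda,\qquad|s_e-\beta r_e|\le\Lambda,\qquad\|a_e\|_X\le\Lambda/3 .$$

*In particular, $s_e>\Lambda$ implies $g_e<-1$.*

*Proof.* The duality gap is $d$, and Lemma 2 converts it into bounds along the optimal tree. See Appendix C. ∎

**Lemma 7.** *Let $\mathcal A$ be the set of pairs with $g_e(\beta)\ge-\eta$ for some $\beta\ge0$. Then $\mathbb E|\mathcal A|=O(K\log^5K)$.*

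*Proof.* A monotone potential limits the number of pairs whose load ever reaches $\kappa\eta$. Because of the dither, a pair is essentially at most four times as likely to come close as it is to reach that load. See Appendix D. ∎

We call the estimates of stage $k$ *accurate* if there is a vector $y^k$ such that

$$|c_e-(a_e\cdot y^k-2^kq_e)|\le4dM\varepsilon\quad\text{for every live }e.\tag{3}$$

No controller needs to know $y^k$. This is why the prices need not be transmitted.

**Lemma 8.** *As long as the estimates are accurate:*

*(a) every announced pair belongs to $\mathcal A$;*

*(b) constraints that are live at the start of stage $k$ have $2^kr_e\le7\Lambda$, and those discarded in stage $k$ have $2^kr_e>\Lambda$;*

*(c) the output is optimal.*

*Proof.* We maintain the invariant that when $\beta=2^k\theta$ is processed, every $e\notin\mathcal S$ has $g_e(\beta)\le0$. At the first value of $\beta$ we have $\beta q_e\le1/D\le(\Lambda/D)s_e(0)$, so the invariant follows from Lemma 5(b) applied at $P(0)$. Also $r_e\le(d+1)2^L$, which gives the initial bound in (b).

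By the invariant, $P(\beta)$ is the center of $(\mathcal S,\beta q)$. After translation by $\theta y^k$, the offsets differ from $-\theta c_e$ by at most $8dM\varepsilon\Lambda s_e$. By Lemma 5(b), the computed center exists, and every computed load and log-slack of a live constraint is within $\eta/8$ of its true value. This proves (a). It also shows that the live constraints left unannounced have $g_e(\beta)<-3\eta/8$.

The next grid point is $(1+\tau)\beta$ with $\tau\le1/D$. After translation by $\tau y(\beta)$, its offsets are $\beta q_e-\tau s_e(\beta)$. Lemma 5(b) shows that all loads change by at most $\eta/8$. Thus the invariant persists for live constraints.

A discarded constraint has $s_e(2^{k+1})>4\Lambda$, and hence $2^{k+1}r_e>3\Lambda$. By Lemma 6 its load stays below $-1$ from then on. A retained constraint has $s_e(2^{k+1})\le6\Lambda$, and hence $2^{k+1}r_e\le7\Lambda$. This completes the induction and proves (b).

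After the last stage every live constraint has $r_e<1$, so $r_e=0$. The vector $(\sigma_e/s_e)$ is feasible for (1) and is supported on $\mathcal S$. Therefore a basic feasible solution supported on $\mathcal S$ exists, and it is optimal by complementary slackness. ∎

## V. Forest and Tracking Phases - Learning the Slacks

It remains to supply accurate estimates cheaply. We first show that the tracked sets change rarely.

**Lemma 9.** *In a run satisfying Lemma 8(b), at most $d+3R_G$ constraints ever belong to $\mathcal F_G$. Here $R_G$ depends only on $Q$ and the priorities, and $\mathbb ER_G\le d(1+\ln m)$.*

*Proof.* Consider only the constraints owned by $G$. Order them by $r_e$, breaking ties by index. Call $e$ a *record* if its ends are not connected by edges that precede it both in this order and in priority. Let $R_G$ count the records.

Insert the edges in priority order. An edge is a record exactly when it enters the minimum spanning forest for the $r$-order upon insertion. Given the set of the first $j$ edges, the last of them is uniform in this set, so it is a record with probability at most $d/j$. This bounds $\mathbb ER_G$.

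An edge leaves $\mathcal F_G$ only when it is discarded. Let $I_k=\{e:2^kr_e\le\Lambda\}$ and $I'_k=\{e:2^kr_e\le7\Lambda\}$. In stage $k$ the live set lies between $I_k$ and $I'_k$, and the discarded edges lie outside $I_k$.

Enlarging the live set to $I'_k$ cannot decrease the size of the forest, or increase the number of its edges in $I_k$. Thus the number of discarded forest edges is at most the number of edges outside $I_k$ in the priority forest of $I'_k$. These edges are all records. Each edge lies in $I'_k\setminus I_k$ for at most three values of $k$, and at most $d$ forest edges remain at the end. ∎

A vector $c^G$ on $\mathcal T_G$ is *valid at stage $k$* if, for some $y$,

$$|c^G_e-(a_e\cdot y-2^kq_e)|\le\varepsilon\quad\text{for every }e\in\mathcal T_G.\tag{4}$$

The vector $2^kr$ is always valid. Put $\varepsilon'=\varepsilon/(8m^2)$, and call $e$ *visible* at stage $k$ if $\varepsilon'\le2^kr_e\le7\Lambda$. Each constraint is visible in only $O(\log K)$ stages. The next lemma charges the signaling to the visible constraints.

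**Lemma 10.** *Suppose that $2^kr_e\le7\Lambda$ on $\mathcal T_G$, and that $\nu$ members of $\mathcal T_G$ are visible. With probability at least $1-(KL)^{-10}/100$, node $G$ can use $\tilde O(|G|(\nu+1))$ slots to publish:*

*(a) a vector $c^G$ with entries in $[0,7\Lambda]$ that is valid at stage $k$;*

*(b) an alarm $k'>k$, possibly infinite, such that the zero vector is valid for $\mathcal T_G$ at all stages strictly between $k$ and $k'$. If $k'$ is finite, some $e\in\mathcal T_G$ has $2^{k'}r_e\ge\varepsilon'$.*

*Proof.* Prices cancel along circulations, so random circulations give linear measurements of the nearly sparse vector $2^kr$. See Appendix E. ∎

Now let $e$ be live, and let $G_0\subset G_1\subset\dots\subset G_t$ be the path from its owner to the root. Let $w_\ell$ be the signed path in $\mathcal F_{G_\ell}$ that represents $a_e$. The owner computes

$$c_e=-2^k(\mathbf 1_e-w_0)\cdot q+\sum_{\ell=1}^t(w_{\ell-1}-w_\ell)\cdot c^{G_\ell}+w_t\cdot c^{\rm top}\tag{5}$$

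and rounds it to a multiple of $\varepsilon$. The first term involves only the owner's values.

Each $w_{\ell-1}-w_\ell$ is a circulation on $\mathcal T_{G_\ell}$ with $\ell_1$-norm at most $2d$. Substituting (4), the sum telescopes to $a_e\cdot y^k-2^kq_e$, where $y^k$ is the vector in (4) for the top node. The error is at most $(2dt+d+1)\varepsilon$, so valid vectors give (3). The first term also equals $2^k(\mathbf 1_e-w_0)\cdot r$. Hence $|c_e|\le K^{O(1)}$, and $c_e$ can be announced in $O(\log K)$ slots.

## VI. Lower Bound - Nested Comparisons

We now show that the factor $\min\{M,L\}$ is unavoidable. Let $t=\min\{\lfloor M/2\rfloor,\lfloor L/2\rfloor\}$ and $n_0=\lceil N/2\rceil$. Choose one *challenger* link from each of the $t$ smallest controllers. These controllers hold at most $N/2$ links, so we can choose $n_0$ *incumbent* links from the other controllers.

Given bits $A_{j,i},B_{j,i}$ for $j\le t$ and $i\le n_0$, let the values of channel $i$ to incumbent $i$ and to challenger $j$ be, respectively,

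$$\sum_{\ell\le t}(3-2A_{\ell,i})4^{t-\ell}\qquad\text{and}\qquad\sum_{\ell<j}(3-2A_{\ell,i})4^{t-\ell}+2B_{j,i}4^{t-j}.\tag{6}$$

All other values are zero. The numbers in (6) have at most $L$ bits, and they first differ in base-4 digit $j$. The challenger's value is larger exactly when $A_{j,i}=B_{j,i}=1$.

If there is no such $(j,i)$, every optimal allocation gives each incumbent its channel. Otherwise no optimal allocation does so, since an exchange with the challenger would improve it. Finding an optimal allocation therefore tests $t$ pairs of sets for disjointness, one pair at each digit.

**Lemma 11.** $\mathsf S=\Omega(tn_0/\log N)$.

*Proof.* The inputs overlap heavily, because later challengers know the earlier digits. However, challenger $j$ knows nothing about $A$ from digit $j$ onward, which suffices for a chain-rule argument. See Appendix F. ∎

## VII. Conclusions

For $K=O(N)$, the signaling cost of exact channel allocation is $N\min\{M,L\}$ up to polylogarithmic factors. A fully distributed network with $L\le N$ can do essentially no better than broadcasting one value per link. A few coexisting networks can agree at almost the same cost for any resolution.

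Our measure is the product of time and bandwidth. We leave open whether signaling on all $K$ channels in parallel can make the *duration* $\tilde O(N)$ for every $M$ and $L$. We also leave open the exact dependence on $K$ when $K\gg N$.

## Appendix A: Proof of Theorem 4

Algorithm 1 has $L+O(\log K)$ stages and $M$ tracking nodes. By a union bound, all calls of Lemma 10 succeed with probability at least $0.95$. On this event we argue by induction over the stages. Lemma 8(b) supplies the hypothesis of Lemma 10, and Lemma 10 together with (5) supplies accurate estimates. Hence the output is optimal.

Let $n_G$ be the number of constraints that ever belong to $\mathcal T_G$. Each enters once and leaves at most once. A call of Lemma 10 follows either a change in $\mathcal T_G$ or an alarm. In the second case, if the set is unchanged, one of its members is visible. Each member is visible in $O(\log K)$ stages, so the sum of $\nu+1$ over the calls of $G$ is $O((n_G+1)\log K)$.

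By Lemmas 7 and 9, $n_G$ is bounded by a random variable of mean $\tilde O(K)$ that depends only on $Q$, the dithers and the priorities. Since $\sum_G|G|=O(M\log M)$, the tracking cost is bounded by a random variable of mean $\tilde O(MK)$. The same holds for the reports and announcements. Every executed stage contains a report, an announcement or a call, which pays for its countdowns. We stop the protocol at 100 times this bound on the mean. By Markov's inequality, this adds at most $0.01$ to the error. Thus $\mathsf S=\tilde O(MK)$.

For the bound $\tilde O(LK)$, omit Phases A and B and all discarding. Use $c_e=-2^kq_e$, and announce $q_e$ in full. The estimates are exact, so the invariant in Lemma 8 holds, and only pairs in $\mathcal A$ are announced. At the last center, every constraint with $\sigma_e>0$ belongs to $\mathcal S$. By Lemma 6 it has $\beta r_e\le2\Lambda$, so $r_e=0$. Therefore $\mathcal S$ supports an optimum of (1), which everyone computes from the announced values. Markov's inequality applies as before.

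Lemma 11 gives the lower bound, since $t\ge\min\{M,L\}/3$. ∎

## Appendix B: Proof of Lemma 5

*Existence.* If $\mathcal S\supseteq\mathcal V$ and $h=\beta q$, then

$$F=\sum_{v}\Big[b_vy_v-\ln y_v-g_v+\tfrac12(g_v)_+^2\Big]+\tfrac12\ln\frac{\prod_vX_{vv}}{\det X}+\tfrac12\sum_{e\in\mathcal S\setminus\mathcal V}(g_e)_+^2 .$$

Every term is bounded below, the middle one by Hadamard's inequality. On a sublevel set, $y_v$, $X_{vv}$, $\det X$ and the slacks in $\mathcal S$ are therefore bounded and bounded away from zero. Sublevel sets are compact, and $F$ is finite for large $y$, so a minimizer exists.

*An identity.* The function $F$ is continuously differentiable on its open domain. With the unit vectors $u_e=X^{1/2}a_e/\|a_e\|_X$, stationarity reads

$$\sum_{e\in\mathcal S}\frac{\sigma_e}{s_e}a_e=b,\qquad\sum_{e\in\mathcal S}\sigma_eu_eu_e^T=I.\tag{7}$$

Thus $\sigma_e\le1$ and $\sum_e\sigma_e=d$. For another point $P'$ in the domain, define

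$$p=X^{-1/2}(y'-y),\qquad Z=\ln(X^{-1/2}X'X^{-1/2}),\qquad\delta^2=\|p\|^2+\|Z\|_F^2,$$

$$\rho_e=\frac{s'_e}{s_e}=1+\exp(g_e-\xi_e)\,u_e\cdot p,\qquad J_e=\ln\big(u_e^T\exp(Z)u_e\big)-u_e^TZu_e .$$

Jensen's inequality gives $J_e\ge0$. The change in load is

$$\Delta_e=g_e'-g_e=\tfrac12(u_e^TZu_e+J_e)-\ln\rho_e .\tag{8}$$

Checking the possible signs of $g_e$ and $g'_e$ gives

$$E_e:=\tfrac12\sigma_e'^2-\tfrac12\sigma_e^2-\sigma_e\Delta_e=\tfrac12(\sigma'_e-\sigma_e)^2+\sigma_e(-g'_e)_+ .$$

By (7), $b\cdot(y'-y)=\sum_e\sigma_e(\rho_e-1)$ and $\operatorname{tr}Z=\sum_e\sigma_eu_e^TZu_e$. Consequently

$$F(P')-F(P)=\sum_{e\in\mathcal S}T_e,\qquad T_e=\sigma_e(\rho_e-1-\ln\rho_e)+\tfrac12\sigma_eJ_e+E_e .\tag{9}$$

All three parts of $T_e$ are nonnegative. This shows that $P$ is a center and proves (a).

If (9) vanishes, then $\rho_e=1$ and $J_e=\Delta_e=0$ whenever $\sigma_e>0$. The equality $J_e=0$ makes $u_e$ an eigenvector of $Z$, and (8) makes its eigenvalue zero. Also $u_e\cdot p=0$. These vectors span $\mathbb R^d$ by (7), so $P'=P$.

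*Quadratic growth.* Let $\delta\le\delta_0$, a small absolute constant. If $g_e\le1$, then $\exp(g_e-\xi_e)\le55$, so

$$|\rho_e-1|\le C\delta\le\tfrac14,\qquad|\Delta_e|\le C\delta\le1 .\tag{10}$$

For $\sigma_e>0$ we have three further estimates.

1. Since $\exp(g_e-\xi_e)\ge1$, we have $\rho_e-1-\ln\rho_e\ge\frac13(\rho_e-1)^2\ge\frac13(u_e\cdot p)^2$.
2. Apply $\exp(z)\ge1+z+z^2/3$, valid for $|z|\le1$, to the eigenvalues of $Z-(u_e^TZu_e)I$. This gives $J_e\ge\frac14\big[u_e^TZ^2u_e-(u_e^TZu_e)^2\big]$. Also $J_e\le1$.
3. We have $E_e\ge\frac12\sigma_e\Delta_e^2$. Indeed, $E_e=\frac12\Delta_e^2$ if $g'_e>0$, and $E_e\ge\frac12\sigma_e|\Delta_e|$ otherwise.

By (8), $(u_e^TZu_e)^2\le C\big(\Delta_e^2+(\rho_e-1)^2+J_e\big)$. Combining these estimates,

$$T_e\ge\kappa\sigma_e\big[(u_e\cdot p)^2+u_e^TZ^2u_e\big].\tag{11}$$

Summing and using (7) gives $F(P')-F(P)\ge\kappa\delta^2$.

*Proof of (b).* On the ball $\delta\le\delta_0$, the change of offsets alters each load and log-slack by at most $C\zeta$. Loads on this ball are at most 2, so $F$ changes by at most $C\zeta m$. The new objective is therefore larger on a sphere of radius $C\sqrt{\zeta m}\le\delta_0$ than it is at $P$. It has a stationary point inside that sphere, which is the new center. Now apply (10).

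*Proof of (c).* Let $F^\circ$ omit $e$, and let $P^\circ$ be its center. If $\sigma_e=0$, then $P^\circ=P$, contrary to the hypothesis. Otherwise (7) and (9)–(11) give, for $\delta\le\delta_0$,

$$F^\circ(P')-F^\circ(P)\ge\sum_{f\ne e}T_f-\sigma_e\Delta_e\ge\kappa(1-\sigma_e)\delta^2-C\sigma_e\delta .$$

If $\sigma_e$ is below a small absolute constant, the right side is positive on a sphere of radius $C\sigma_e\le\delta_0$. Then $P^\circ$ lies inside this sphere, and (10) gives $\eta\le g_e(P^\circ)\le C\sigma_e$. For larger $\sigma_e$ the claim holds because $\eta\le1$. ∎

## Appendix C: Proof of Lemma 6

Put $z=y-\beta y^*$, so that $s_e=a_e\cdot z+\beta r_e$. Let $x^*$ be an optimal basic solution with tree $T$, on which $r_e=0$. By (7),

$$0\le\sum_{e\in T}x_e^*s_e=b\cdot z=\sum_e\frac{\sigma_e}{s_e}(s_e-\beta r_e)\le d .\tag{12}$$

Lemma 2 gives $s_e\le2Nd$ on $T$. All loads are at most 1, so $\|a_e\|_X\le55s_e$ for every $e$. Each $a_e$ is a signed sum of at most $d$ tree vectors. Hence

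$$|a_e\cdot z|\le2Nd^2,\qquad\|a_e\|_X\le110Nd^2 .$$

For the lower bound on the slacks, (7) implies $\sigma_e/s_e\le3/2$. Thus $\|a_e\|_X\ge s_e\ge2\sigma_e/3$ whenever $\sigma_e>0$. The terms with $\sigma_e<1/(2m)$ contribute at most $I/2$ to the second sum in (7), so

$$X^{-1}\preceq2\sum_{\sigma_e\ge1/(2m)}\frac{\sigma_ea_ea_e^T}{\|a_e\|_X^2}\preceq18m^2I .$$

Therefore $s_e\ge\|a_e\|_X/55\ge1/(275m)$ for every $e$. Take $\Lambda=\max\{330Nd^2,275m\}$. ∎

## Appendix D: Proof of Lemma 7

*A monotone potential.* Let $\Psi(\beta)=F(P(\beta))-\beta\,b\cdot y^*$. In the variable $z=y-\beta y^*$, this is the minimum of

$$b\cdot z-\tfrac12\ln\det X+\tfrac12\sum_e\Big(\ln\frac{\|a_e\|_X}{a_e\cdot z+\beta r_e}+\xi_e\Big)_+^2 .$$

We have $\Psi(0)\le d$. By (12), Lemma 6 and Hadamard's inequality, $\Psi(\beta)\ge-d\ln\Lambda$ for all $\beta$.

Let $\beta\le\beta'$. Keep the minimizer $(z,X)$ for $\beta$, and evaluate it at $\beta'$. Since $r\ge0$, the positive parts of its loads form a vector $\hat\sigma$ with $0\le\hat\sigma\le\sigma(\beta)$. Its objective is therefore at most $\Psi(\beta)-\frac12\|\sigma(\beta)-\hat\sigma\|^2$. By Lemma 5(a), it is at least $\Psi(\beta')+\frac12\|\hat\sigma-\sigma(\beta')\|^2$. Hence

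$$\|\sigma(\beta)-\sigma(\beta')\|^2\le4\big(\Psi(\beta)-\Psi(\beta')\big).\tag{13}$$

*Pairs with substantial load.* Let $\mathcal H$ be the set of pairs with $\sigma_e(\beta)\ge\kappa\eta$ for some $\beta$, where $\kappa$ is the constant in Lemma 5(c). Choose one such $\beta$ for each member. Sort these values as $\beta_1\le\dots\le\beta_{|\mathcal H|}$, and put $\beta_0=0$.

Every index interval $[0,j]$ is a union of at most $\lambda=1+\lfloor\log_2m\rfloor$ dyadic intervals. Pairs have $\sigma_e(0)=0$, so Cauchy–Schwarz gives, for each $e\in\mathcal H$,

$$(\kappa\eta)^2\le\lambda\sum_{[i,j]\text{ dyadic}}\big(\sigma_e(\beta_j)-\sigma_e(\beta_i)\big)^2 .$$

Sum over $e$ and apply (13). The potential telescopes at each of the at most $\lambda$ dyadic lengths. Thus $|\mathcal H|(\kappa\eta)^2\le4\lambda^2d(1+\ln\Lambda)$, and $|\mathcal H|=O(K\log^5K)$ for every choice of dithers.

*The dither.* Fix a pair $e$ and condition on all the other dithers. The centers $P^\circ(\beta)$ of $(\mathcal E\setminus\{e\},\beta q)$ are then fixed. Let $j\ge0$ be the least integer such that, with dither $-3+j\eta$, the pair $e$ would have load at least $-\eta$ at some $P^\circ(\beta)$.

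If $Y_e<j$, the load of $e$ is below $-\eta$ at every $P^\circ(\beta)$. Then $P(\beta)=P^\circ(\beta)$ throughout, and $e\notin\mathcal A$. Therefore $\Pr(e\in\mathcal A)\le2^{-j}$.

If $(j+2)\eta\le1$, the event $Y_e\ge j+2$ gives $e$ load at least $\eta$ at some $P^\circ(\beta)$. By Lemma 5(c), $\Pr(e\in\mathcal H)\ge2^{-j-2}$. If instead $(j+2)\eta>1$, then $2^{-j}\le4/K$. In both cases,

$$\Pr(e\in\mathcal A)\le4\Pr(e\in\mathcal H)+4/K .$$

Averaging over the other dithers and summing over the pairs gives $\mathbb E|\mathcal A|\le4\mathbb E|\mathcal H|+4N$. ∎

## Appendix E: Proof of Lemma 10

Fix a spanning forest of $\mathcal T_G$, and let $w_f$ be its fundamental cycles. A vector $c$ is valid if

$$|w_f\cdot(c+2^kq)|\le\varepsilon\quad\text{for all }f.\tag{14}$$

Indeed, choose $y$ so that the error in (4) vanishes on the forest. The error on each remaining edge $f$ is then the left side of (14).

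A *test* is a sum $w$ that includes each $w_f$ independently with probability $1/2$. It satisfies $\|w\|_1\le m^2$ and $w\cdot q=-w\cdot r$.

*Measuring a test.* The integer $w\cdot q$ is a sum of $|G|$ shares, one known to each controller. Let $\Sigma_\ell$ be the sum of the numbers $\lfloor\text{share}/2^\ell\rfloor$, and let $H>2M$ be a large power of $K$.

The controllers broadcast these numbers modulo a prime chosen at random from the first $(KL)^C$ primes above $2H+1$. This decides whether $|\Sigma_\ell|\le H$, and if so determines $\Sigma_\ell$. An error requires the prime to divide one of $2H+1$ nonzero integers of $L+O(\log K)$ bits. Its probability is below any prescribed inverse power of $KL$ when $C$ is large.

The condition $|\Sigma_\ell|\le H$ holds once $2^\ell>m^22^L$. Binary search finds an $\ell$ at which it holds and such that either $\ell=0$ or it fails at $\ell-1$. In the first case $\Sigma_0=w\cdot q$. In the second case $|w\cdot q|\ge2^{\ell-1}(H-M)$, while $|2^\ell\Sigma_\ell-w\cdot q|\le M2^\ell$. Thus $\tilde O(|G|)$ slots determine $w\cdot q$ with relative error at most $2M/(H-M)$.

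Since $|w\cdot2^kr|\le7\Lambda m^2$, we can choose $H$ so that this also determines $w\cdot2^kr$ to within $\varepsilon'$.

*Recovering the vector.* For $j=1,2,4,\dots$, measure $Cj\log(KL)$ fresh tests. Consider the vectors $c$ with at most $j$ nonzero entries, each in $\varepsilon'\mathbb Z\cap[0,7\Lambda]$. Accept the first one for which every $w\cdot c$ is within $2m^2\varepsilon'$ of the measurement of $w\cdot2^kr$.

Rounding $2^kr$ down to multiples of $\varepsilon'$ gives a vector with $\nu$ nonzero entries that passes every test. The search therefore ends after $\tilde O(\nu+1)$ measurements.

A vector that passes a test satisfies $|w\cdot(c+2^kq)|\le3m^2\varepsilon'<\varepsilon/2$. Suppose it violates (14) at $f$. With the other coins fixed, at most one value of the coin for $w_f$ lets it pass. It therefore passes each test with probability at most $1/2$. There are $K^{O(j)}$ candidates, so a union bound proves (a).

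*Setting the alarm.* Measure $C\log(KL)$ further tests, each to within a factor of 2. Let $U$ be the largest absolute estimate of $w\cdot q$. Each test satisfies $|w\cdot q|\ge\frac12\max_f|w_f\cdot q|$ with probability at least $1/2$. Hence $\max_f|w_f\cdot q|\le4U$ with the required probability.

Let $k'$ be the least integer above $k$ with $4U2^{k'}>\varepsilon$, or $\infty$ if $U=0$. By (14), zero is valid at all the intermediate stages. If $k'$ is finite, some test has $2^{k'}|w\cdot r|>\varepsilon/8$. Therefore some $e\in\mathcal T_G$ has $2^{k'}r_e\ge\varepsilon'$. ∎

## Appendix F: Proof of Lemma 11

Take a protocol of cost $\mathsf S$ and run it on the inputs (6). Append one slot in which every displaced incumbent transmits. With probability at least $9/10$, this slot reveals whether $A_{j,i}=B_{j,i}=1$ for some $(j,i)$.

Let $\Pi$ list, for each reserved channel-slot, the two smallest indices of transmitting links, or all such indices if there are fewer than two. Its entropy is at most $2(\mathsf S+1)\log_2(N+1)$.

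The list determines what any link would sense. A given list occurs exactly when every controller, fed these observations, acts consistently with it. Consistency means that its listed links transmit and that its unlisted links are silent, except possibly those above a second listed index. For fixed shared randomness, the probability of a list is therefore a product of factors, one for each controller.

Draw independent fair selectors $\Theta_{j,i}$. Depending on the selector, one of $A_{j,i},B_{j,i}$ is zero and the other is a fair bit. Order the coordinates $(j,i)$ lexicographically, and let $R$ be the shared randomness. By the chain rule,

$$2(\mathsf S+1)\log_2(N+1)\ge\sum_{j,i}I\big(A_{j,i},B_{j,i};\Pi\mid\Theta,R,\text{earlier bits}\big).\tag{15}$$

Fix $(j,i)$. Let $\omega$ consist of $\Pi$, $R$, the earlier bits, and all the selectors except $\Theta_{j,i}$. Let $\mu_{ab}$ be its law when $(A_{j,i},B_{j,i})$ is set to $(a,b)$.

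Given their selectors, the later bits are mutually independent. The input of the controller of challenger $j$ depends only on the earlier bits and on $B_{j,\cdot}$. No other controller's input depends on $B_{j,\cdot}$. Averaging over the later bits therefore preserves the product form:

$$\mu_{ab}(\omega)=\phi_a(\omega)\psi_b(\omega).$$

Let $\mathsf h^2(\mu,\mu')=1-\sum_\omega\sqrt{\mu(\omega)\mu'(\omega)}$ be the squared Hellinger distance. The product form gives $\mathsf h(\mu_{01},\mu_{10})=\mathsf h(\mu_{00},\mu_{11})$.

We use the following inequality from [16]. If a fair bit selects between $\mu$ and $\mu'$, its mutual information with the resulting sample, in bits, is at least $\mathsf h^2(\mu,\mu')$. The parts of $\omega$ other than $\Pi$ are independent of coordinate $(j,i)$. So, by the triangle inequality, the $(j,i)$ term of (15) is at least

$$\tfrac12\big[\mathsf h^2(\mu_{00},\mu_{10})+\mathsf h^2(\mu_{00},\mu_{01})\big]\ge\tfrac14\mathsf h^2(\mu_{01},\mu_{10})=\tfrac14\mathsf h^2(\mu_{00},\mu_{11}).$$

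No other coordinate has both bits equal to 1. The appended slot therefore distinguishes $\mu_{00}$ from $\mu_{11}$, and their total variation distance is at least $4/5$. Total variation is at most $\sqrt2\,\mathsf h$, so every term of (15) is at least $2/25$. Summing the $tn_0$ terms proves the lemma. ∎

## References

[1] S. M. Zafaruddin, I. Bistritz, A. Leshem, and D. Niyato, "Distributed learning for channel allocation over a shared spectrum," arXiv:1902.06353, 2019.

[2] O. Naparstek and A. Leshem, "Fully distributed optimal channel assignment for open spectrum access," *IEEE Trans. Signal Process.*, vol. 62, no. 2, 2014.

[3] D. P. Bertsekas, "The auction algorithm: A distributed relaxation method for the assignment problem," *Ann. Oper. Res.*, vol. 14, 1988.

[4] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, and D. Nanongkai, "Nearly optimal communication and query complexity of bipartite matching," *FOCS*, 2022.

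[5] Y. Cheng, T. Jiang, P. Sawettamalya, and H. Yu, "On the communication complexity of maximum matching and negative-weight shortest paths," arXiv:2607.05751, 2026.

[6] Z. Huang, B. Radunovic, M. Vojnovic, and Q. Zhang, "Communication complexity of approximate maximum matching in the message-passing model," arXiv:1704.08462, 2017.

[7] S. Vempala, R. Wang, and D. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[8] É. Tardos, "A strongly polynomial minimum cost circulation algorithm," *Combinatorica*, vol. 5, 1985.

[9] D. Dadush, L. A. Végh, and G. Zambelli, "On finding exact solutions of linear programs in the oracle model," *SODA*, 2022; arXiv:2606.11820.

[10] S. Tarasov, L. Khachiyan, and I. Erlikh, "The method of inscribed ellipsoids," *Soviet Math. Dokl.*, vol. 37, 1988.

[11] Y. T. Lee and A. Sidford, "Path finding methods for linear programming," *FOCS*, 2014.

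[12] D. Karger, P. Klein, and R. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM*, vol. 42, 1995.

[13] T. M. Chan, "Backwards analysis of the Karger–Klein–Tarjan algorithm for minimum spanning trees," *Inform. Process. Lett.*, vol. 67, 1998.

[14] D. Eppstein, Z. Galil, G. Italiano, and A. Nissenzweig, "Sparsification: A technique for speeding up dynamic graph algorithms," *J. ACM*, vol. 44, 1997.

[15] N. Nisan, "The communication complexity of threshold gates," in *Combinatorics, Paul Erdős is Eighty*, 1993.

[16] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[17] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, vol. 57, 1998.

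[18] I. Newman, "Private vs. common random bits in communication complexity," *Inform. Process. Lett.*, vol. 39, 1991.
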